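\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[left=2.5cm, right=2.5cm, top=3cm]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\lP}{\underline{P}}
\newcommand{\lQ}{\underline{Q}}
\newcommand{\lR}{\underline{R}}
\newcommand{\lG}{\underline{G}}
\newcommand{\la}{\underline{\alpha}}
\newcommand{\uP}{\overline{P}}
\newcommand{\uQ}{\overline{Q}}
\newcommand{\uG}{\overline{G}}
\newcommand{\ua}{\overline{\alpha}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
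\newcommand{\Bel}{\mathsf{Bel}}
\newcommand{\Coin}{\mathsf{Coin}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Optimal Transport Singles Out Belief Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the classes of lower probabilities on which Kantorovich's optimal transport problem defines a metric. Take any class that contains the precise probabilities and is closed under pushforwards and limits. Draw the transport plans from the same class, and price them by their upper expectation or upper Choquet integral. We prove that the resulting $p$-Wasserstein cost satisfies the triangle inequality if and only if the class consists of all belief functions, or of all mixtures of $\epsilon$-contaminated fair coins for a fixed $\epsilon\in[0,1]$. In particular, the triangle inequality implies complete monotonicity. Among classes closed under mixtures, the gluing lemma characterizes the same list. We deduce that the precise probabilities form the only class on which the Wasserstein distance between lower probabilities equals the Hausdorff--Wasserstein distance between their cores. For belief functions on $[0,1]^n$ we find the sharp relation between the two: when the latter is at most $h$, the largest possible value of the former has order $(\log (1/h))^{-1/n}$.
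\end{abstract}

\section{Introduction}\label{intro}

A learning system that is unsure about the distribution of its data can record what it knows in a credal set, that is, a closed convex set of probabilities. Many of the credal sets used in machine learning and robust statistics are \emph{cores}: they can be recovered from the lower probability that they assign to each event \citep{walley}. To compare two such descriptions, one needs a distance between lower probabilities.

For precise probabilities $P$ and $Q$ on a metric space $(\X,d)$, optimal transport supplies the Wasserstein distance
\[
W_p(P,Q)=\Big[\min_{\alpha\in\Gamma(P,Q)}\int d(x,y)^p\dd\alpha(x,y)\Big]^{1/p},
\]
where $\Gamma(P,Q)$ is the set of transport plans, or joint probabilities with marginals $P$ and $Q$. The usual proof of the triangle inequality rests on the \emph{gluing lemma}: two plans with a common marginal are marginals of a single joint distribution \citep{villani}.

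\citet{caprio} formulated Kantorovich's problem with lower probabilities as marginals and as plans. He showed that, for $\epsilon$-contaminated credal sets, a restricted form of the problem reduces to the classical one. The applications that he proposed, to uncertainty quantification and to hypothesis testing, call for a Wasserstein metric between lower probabilities. He also suggested that such a metric could express the Hausdorff distance, based on $W_p$, between the corresponding credal sets.

\textbf{Contributions.} We answer three questions raised by this program.

\textbf{Question 1:} On which classes of lower probabilities does Kantorovich's problem define a metric?

Call a class of lower probabilities a \emph{model} if it contains the precise probabilities and is closed under pushforwards and limits. Coherent lower probabilities, $k$-monotone lower probabilities and belief functions are examples. Theorem \ref{thm-main} lists all the models on which the triangle inequality holds. They are the belief functions and a one-parameter family of small subclasses, generated by $\epsilon$-contaminated fair coins. So a model that carries a Wasserstein metric, and contains a single imprecise $\epsilon$-contaminated credal set on three points, is exactly the class of belief functions. We assume neither $2$-monotonicity nor closure under mixtures; both are consequences.

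\textbf{Question 2:} Does it help to weaken the triangle inequality, or to allow more plans than marginals?

For models closed under mixtures it does not. Outside our list the gluing lemma fails, and two lower probabilities can be far from each other while both are arbitrarily close to a third (Theorem \ref{thm-glue}). If the plans range over any such model larger than the belief functions, the triangle inequality already fails for three belief functions (Theorem \ref{thm-plans}).

\textbf{Question 3:} Is the Wasserstein distance between two lower probabilities the Hausdorff distance between their cores?

We treat the basic case $p=1$. The identity holds throughout a model only if the model is precise. For belief functions on a compact space the two distances define the same topology, and on a cube we determine the optimal modulus of continuity up to constants (Theorem \ref{thm-haus}).

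\textbf{Motivation and Related Work.} Kantorovich's problem has been posed for capacities by \citet{gal}, \citet{torra} and \citet{ghossoub}. For belief functions, \citet{bronevich} study Wasserstein metrics, and \citet{lorenzini} introduce pessimistic and optimistic Choquet--Wasserstein pseudo-distances. These works fix a class and study transport within it. We let the class vary, and prove that the metric axioms determine it. This also gives a justification of complete monotonicity that is independent of behavioral ones, such as that of \citet{kerkvliet}.

The closest general result is due to \citet[Theorem 5.20]{baldan}. They show that a coupling-based distance is a pseudometric when an abstract gluing lemma (preservation of weak pullbacks) holds and the cost is suitably subadditive, and they note that their conditions are only sufficient. The easy direction of Theorem \ref{thm-main} is an instance of that argument. Our contribution is the converse, together with the classification. We draw on three known ideas: the equivalence between gluing and composition of lifted relations \citep{trnkova}, the link between gluing and refinement of sums \citep{gumm}, and the link between refinement and simplices \citep{phelps}. It is known, in the language of polymatroids, that two $2$-monotone lower probabilities always have a $2$-monotone plan \citep{berczi}, and that they cannot always be glued \citep{matus}.

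The Hausdorff--Wasserstein distance between sets of probabilities has a dual description by Lipschitz functions \citep{li,wild}. It is also a transport cost if the plans are allowed to be arbitrary credal sets, which need not be cores \citep[see][]{wild}. For $2$-monotone lower probabilities it equals the Lipschitz integral imprecise probability metric of \citet{chau}, who point out the lack of a Kantorovich--Rubinstein theorem identifying their metric with a transport cost between lower probabilities. Theorem \ref{thm-haus} rules out such an identity on every imprecise model.

\textbf{Structure of the Paper.} Section \ref{back} collects the definitions. Section \ref{main} answers the three questions in turn, and Section \ref{concl} concludes. Appendices \ref{app-cost} and \ref{app-hyp} discuss our assumptions and extend the classification to arbitrary capacities. Appendix \ref{app-proof} contains one deferred proof.

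\section{Background}\label{back}

Except in Section \ref{sec-haus}, all spaces are finite and nonempty. A \emph{lower probability} $\lP$ on $\X$ is the lower envelope of a nonempty set of probabilities; thus coherence is part of the definition. Its \emph{core} and its \emph{upper probability} are
\[
\cM(\lP)=\{P: P(A)\ge\lP(A)\text{ for all }A\subseteq\X\},\qquad \uP(A)=1-\lP(A^c)=\max_{P\in\cM(\lP)}P(A).
\]
Lower probabilities are superadditive on disjoint events, and those on $\X$ form a compact convex set. For $f:\X\to\Y$, the pushforward $f_\#\lP=\lP\circ f^{-1}$ is a lower probability, which we also call the \emph{law} of $f$.

An event $N$ is \emph{null} if $\uP(N)=0$. Finite unions of null events are null, and maps that agree outside a null event have the same law. An event $E$ is \emph{precise} if $\lP(E)=\uP(E)$. Complements and disjoint unions of precise events are precise.

We say that $\lP$ is \emph{$2$-monotone} if $\lP(A\cup B)+\lP(A\cap B)\ge\lP(A)+\lP(B)$ for all $A,B$, or equivalently if $\uP$ satisfies the reverse inequality. For $\emptyset\ne S\subseteq\X$, let $u_S(A)=\ind\{S\subseteq A\}$ be the vacuous lower probability on $S$, so that $u_{\{x\}}=\delta_x$. The $u_S$ form a basis of the set functions vanishing at $\emptyset$, and the coefficients in $\lP=\sum_S m(S)u_S$ are the \emph{M\"obius masses}
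\[
m(S)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}\lP(A).
\]
If $m\ge0$, then $\lP$ is a \emph{belief function}, or completely monotone \citep{choquet,shafer}. In that case $\lP(A)=\Pr(S\subseteq A)$ for a random set $S$ with distribution $m$, whose possible values are the \emph{focal sets}. Belief functions are $2$-monotone. The lower envelope of the $\epsilon$-contamination of $P$ is the belief function $(1-\epsilon)P+\epsilon u_\X$.

\begin{definition}[Splitting]\label{def-split}
A lower probability $\lP$ \emph{splits} if $\lP(A)=\lP(A\cap E)+\lP(A\setminus E)$ for every event $A$ and every precise event $E$.
\end{definition}

If $\lP$ splits, and $(E_i)$ and $(F_j)$ are partitions into precise events, then
\begin{equation}\label{eq-split}
\lP(A)=\sum_i\lP(A\cap E_i)=\sum_{i,j}\lP(A\cap E_i\cap F_j).
\end{equation}
Taking $A=\X$ shows that the lower probabilities of the cells $E_i\cap F_j$ sum to $1$. Hence these cells are precise too.

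\begin{lemma}[Standard Facts]\label{lem-standard}
Let $\lP$ be a lower probability on $\X$.
\begin{enumerate}[label=(\roman*)]
\item For $c:\X\to\mathbb{R}_+$ and $t>0$,
\[
t\,\uP(c\ge t)\le\max_{P\in\cM(\lP)}\int c\dd P\le\int c\dd\uP\coloneqq\int_0^\infty\uP(c>s)\dd s.
\]
The second inequality is an equality if $\lP$ is $2$-monotone.
\item If $|\X|\le3$, then $\lP$ is $2$-monotone.
\item If $\lP$ is $2$-monotone, then it splits.
\end{enumerate}
\end{lemma}

\begin{proof}
The inequalities in (i) follow from Markov's inequality and the layer cake formula. The equality holds because the core of a $2$-monotone set function has an element that attains it along any given chain of events \citep{shapley}.

For (ii), two events that are not nested are either disjoint or cover $\X$. In the first case use superadditivity. In the second, take $P\in\cM(\lP)$ attaining $\lP(A\cap B)$; then $\lP(A)+\lP(B)\le P(A)+P(B)=1+\lP(A\cap B)$.

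Part (iii) also goes back to \citet{shapley}. Add the $2$-monotonicity inequalities for the pairs $(A,E)$, $(A,E^c)$ and $(A\cup E,A\cup E^c)$. Since $\lP(E)+\lP(E^c)=1$, this gives $\lP(A)\le\lP(A\cap E)+\lP(A\setminus E)$. Superadditivity gives the reverse inequality.
\end{proof}

\begin{definition}[Model]\label{def-model}
A \emph{model} $\cC$ assigns to each finite set $\X$ a set $\cC(\X)$ of lower probabilities on $\X$, in such a way that
\begin{enumerate}[label=(M\arabic*)]
\item $\cC(\X)$ contains all precise probabilities on $\X$;
\item $f_\#\cC(\X)\subseteq\cC(\Y)$ for every map $f:\X\to\Y$;
\item $\cC(\X)$ is closed under setwise limits.
\end{enumerate}
It is \emph{closed under mixtures} if every $\cC(\X)$ is convex.
\end{definition}

Condition (M1) says that the theory extends classical optimal transport. Condition (M2) lets us take marginals and form the plan induced by a map, and (M3) makes the set of plans compact.

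A plan can be priced by its upper expectation or by its upper Choquet integral, and the two differ in general. To cover both, we call \emph{cost rule} any assignment $J$ such that
\[
\max_{\alpha\in\cM(\la)}\int c\dd\alpha\ \le\ J(\la,c)\ \le\ \int c\dd\ua
\]
for all lower probabilities $\la$ and all $c\ge0$. All cost rules agree on $2$-monotone plans. \citet{caprio} uses the lower Choquet integral; we show in Appendix \ref{app-cost} that it yields a metric on no imprecise model.

\begin{definition}[Wasserstein Cost of a Model]\label{def-W}
Let $(\X,d)$ be a finite metric space and $\lP,\lQ\in\cC(\X)$. Write $\Gamma^\cC(\lP,\lQ)$ for the set of $\la\in\cC(\X\times\X)$ with marginals $\lP$ and $\lQ$, and put
\[
W_p^\cC(\lP,\lQ)=\inf\big\{J(\la,d^p)^{1/p}:\la\in\Gamma^\cC(\lP,\lQ)\big\},\qquad\inf\emptyset=\infty.
\]
\end{definition}

We write $\Bel$ for the model of belief functions. One more family is needed to state our results.

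\begin{definition}[Contaminated Coins]\label{def-coin}
For $\epsilon\in[0,1]$ and $x,y\in\X$, the \emph{$\epsilon$-contaminated fair coin} on $\{x,y\}$ is
\[
\kappa^\epsilon_{\{x,y\}}=(1-\epsilon)\frac{\delta_x+\delta_y}{2}+\epsilon\,u_{\{x,y\}}.
\]
It equals $\delta_x$ when $x=y$. We let $\Coin_\epsilon(\X)$ be the convex hull of these lower probabilities.
\end{definition}

Since $f_\#\kappa^\epsilon_S=\kappa^\epsilon_{f(S)}$, each $\Coin_\epsilon$ is a model, and it is contained in $\Bel$. The family starts with the precise probabilities, $\Coin_0$, and ends with the belief functions whose focal sets have at most two points, $\Coin_1$.

\section{Main Results}\label{main}

We fix an arbitrary $p\in[1,\infty)$ and an arbitrary cost rule $J$.

\subsection{The Models That Carry A Wasserstein Metric}\label{sec-class}

\begin{theorem}[Classification]\label{thm-main}
For a model $\cC$, the following are equivalent.
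\begin{enumerate}[label=(\alph*)]
\item $W_p^\cC$ satisfies the triangle inequality on $\cC(\X)$ for every finite $\X\subset\mathbb{R}$.
\item $W_p^\cC$ is a finite metric on $\cC(\X)$ for every finite metric space $\X$.
\item $\cC=\Bel$, or $\cC=\Coin_\epsilon$ for some $\epsilon\in[0,1]$.
\end{enumerate}
\end{theorem}

We first extract $2$-monotonicity and a gluing lemma from (a). We then use them to show that every $\cC(\X)$ is a simplex, and that pushforwards send vertices to vertices. A simplex of lower probabilities on two points has at most three vertices, and this will leave only the possibilities in (c).

\begin{lemma}[The Triangle Inequality Forces $2$-Monotonicity]\label{lem-2mon}
Let $\lG\in\cC(\Omega)$ and $A,B\subseteq\Omega$. For $t>0$, let $\lP_t$ and $\lQ_t$ be the laws of $f=1+t\ind_A$ and $g=2+t\ind_A+t\ind_B$ on $\X=\{0,1,1+t,2,2+t,2+2t\}$. If
\[
W_p^\cC(\delta_0,\lQ_t)\le W_p^\cC(\delta_0,\lP_t)+W_p^\cC(\lP_t,\lQ_t)\quad\text{for all }t>0,
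\]
then $\uG(A\cup B)+\uG(A\cap B)\le\uG(A)+\uG(B)$.
\end{lemma}

\begin{proof}
For a plan with first marginal $\delta_0$, the event $\{x\ne0\}$ is null. So the plan is the pushforward of its second marginal by $y\mapsto(0,y)$. As $f$ and $g$ take at most three values, $\lP_t$ and $\lQ_t$ are $2$-monotone, and so are their plans with $\delta_0$. By Lemma \ref{lem-standard}(i),
\begin{align*}
W_p^\cC(\delta_0,\lP_t)^p&=1+[(1+t)^p-1]\,\uG(A),\\
W_p^\cC(\delta_0,\lQ_t)^p&=2^p+[(2+t)^p-2^p]\,\uG(A\cup B)+[(2+2t)^p-(2+t)^p]\,\uG(A\cap B).
\end{align*}
The plan $(f,g)_\#\lG$ gives $W_p^\cC(\lP_t,\lQ_t)^p\le1+[(1+t)^p-1]\,\uG(B)$. Taking $p$-th roots and expanding at $t=0$, we obtain
\[
2+t\,[\uG(A\cup B)+\uG(A\cap B)]\le2+t\,[\uG(A)+\uG(B)]+O(t^2).\qedhere
\]
\end{proof}

\begin{definition}[Gluing]\label{def-glue}
A model $\cC$ \emph{glues} if the following holds. Whenever $\lP\in\cC(\X)$, $\lQ\in\cC(\Y)$, $f:\X\to\Z$ and $g:\Y\to\Z$ satisfy $f_\#\lP=g_\#\lQ$, there is $\lG\in\cC(\X\times\Y)$ with marginals $\lP$ and $\lQ$ for which $\{(x,y):f(x)\ne g(y)\}$ is null.
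\end{definition}

\begin{lemma}[The Triangle Inequality Forces Gluing]\label{lem-noglue}
Suppose that $\cC$ does not glue. Then there is $r>0$ such that, for every $\eta>0$, some members $\lP',\lQ',\lR$ of $\cC$ on a finite subset of $[0,1]$ satisfy
\begin{equation}\label{eq-bad}
W_p^\cC(\lP',\lR)\le\eta,\qquad W_p^\cC(\lR,\lQ')\le\eta,\qquad W_p^\cC(\lP',\lQ')\ge r.
\end{equation}
\end{lemma}

\begin{proof}
Let $\lP,\lQ,f,g$ violate Definition \ref{def-glue}. The members $\lG$ of $\cC(\X\times\Y)$ with marginals $\lP$ and $\lQ$ form a compact, possibly empty, set. So there is $s>0$ such that all of them satisfy $\uG(f(x)\ne g(y))\ge s$.

Identify $\Z$ with a subset of $[0,1]$ whose points are at least $\ell>0$ apart. We may assume $\eta\le\ell/4$. Choose \emph{injective} maps $f':\X\to[0,1]$ and $g':\Y\to[0,1]$ with $|f'-f|\le\eta$ and $|g'-g|\le\eta$. On $\Z\cup f'(\X)\cup g'(\Y)$ put
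\[
\lP'=f'_\#\lP,\qquad\lQ'=g'_\#\lQ,\qquad\lR=f_\#\lP=g_\#\lQ.
\]
The plans $(f',f)_\#\lP$ and $(g,g')_\#\lQ$ give the first two inequalities.

Let $\la\in\Gamma^\cC(\lP',\lQ')$. The complement of $f'(\X)\times g'(\Y)$ is null for $\la$. Pushing $\la$ forward by left inverses of $f'$ and $g'$ gives a member of $\cC(\X\times\Y)$ with marginals $\lP$ and $\lQ$. Since $f(x)\ne g(y)$ implies $|f'(x)-g'(y)|\ge\ell/2$, we get $\ua(d\ge\ell/2)\ge s$. By Lemma \ref{lem-standard}(i), the third inequality holds with $r=s^{1/p}\ell/2$.
\end{proof}

It is convenient to use gluing in the language of random variables. Call $(\Omega,\lG)$ a \emph{$\cC$-space} if $\lG\in\cC(\Omega)$, and call maps on $\Omega$ \emph{variables}. If $\cC$ glues, we have the following principle.

\begin{quote}
\textbf{Extension.} Let $\xi$ be a variable on a $\cC$-space with law $g_\#\lQ$, where $\lQ\in\cC(\Y)$. Then the space can be enlarged, without changing the lower probability of any existing event, so that it carries a variable $\zeta$ with law $\lQ$ and $g(\zeta)=\xi$.
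\end{quote}

To see this, glue $\lG$ and $\lQ$, and push the result forward by a retraction of $\Omega\times\Y$ onto $\Omega'=\{(\omega,y):\xi(\omega)=g(y)\}$. Events and variables on $\Omega$ are pulled back to $\Omega'$, and $\zeta(\omega,y)=y$.

A \emph{piece} on $\X$ is a set function of the form
\[
\sigma(A)=\lG(\{\omega\in E:\xi(\omega)\in A\}),\qquad A\subseteq\X,
\]
where $E$ is a precise event of a $\cC$-space $(\Omega,\lG)$ and $\xi:E\to\X$. Its \emph{mass} is $|\sigma|=\sigma(\X)=\lG(E)$.

\begin{lemma}[Mixing and Conditioning]\label{lem-convex}
Suppose that $\cC$ glues and that all its members split. Then $\cC$ is closed under mixtures, and every piece on $\X$ is a nonnegative multiple of a member of $\cC(\X)$.
\end{lemma}

\begin{proof}
Add a point $*$ to $\X$. If we set $\xi=*$ outside $E$, the law of $\xi$ becomes
\[
\sigma^*(A)=\sigma(A\setminus\{*\})+(1-|\sigma|)\ind\{*\in A\}.
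\]
Conversely, if $\sigma(\emptyset)=0$ and $\sigma^*\in\cC(\X\cup\{*\})$, then $\X$ is precise for $\sigma^*$, so $\sigma$ is a piece. By (M3), the set of pieces is therefore closed. By (M2), the pieces of mass $1$ are exactly the members of $\cC(\X)$.

Let $\sigma$ be a piece, and let $E$ be a precise event of probability $|\sigma|$ in any $\cC$-space. Extension, applied to $\ind_E$, provides a variable $\xi$ with law $\sigma^*$ and $\{\xi\ne*\}=E$. We say that we \emph{place} $\sigma$ on $E$. This has three consequences.

\emph{Addition.} Let $\sigma,\tau$ be pieces with $|\sigma|+|\tau|\le1$. By (M1), there is a $\cC$-space with disjoint precise events $E,F$ of probabilities $|\sigma|,|\tau|$. Place $\sigma$ on $E$ and then $\tau$ on $F$, and combine the two variables into one on $E\cup F$. By splitting, the resulting piece is $\sigma+\tau$.

\emph{Division.} Let $\sigma$ be a piece and $N\ge1$. By (M1), there is a $\cC$-space with $N$ disjoint precise events of probability $|\sigma|/N$. Place $\sigma$ on their union. By \eqref{eq-split}, $\sigma=\sigma_1+\dots+\sigma_N$, where each $\sigma_i$ is a piece of mass $|\sigma|/N$.

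\emph{Scaling.} Let $\lambda\ge0$ satisfy $\lambda|\sigma|\le1$. Divide $\sigma$ as above, put $k=\lfloor\lambda N\rfloor$, and draw $i_1,\dots,i_k$ independently and uniformly from $\{1,\dots,N\}$. By addition, $\sigma_{i_1}+\dots+\sigma_{i_k}$ is always a piece. Its mean is $(k/N)\sigma$, and its value at each event has variance at most $k/N^2\le\lambda/N$. So some piece lies within Euclidean distance $(2^{|\X|}\lambda/N)^{1/2}$ of $(k/N)\sigma$. Letting $N\to\infty$, we find that $\lambda\sigma$ is a piece.

By scaling, $\sigma/|\sigma|\in\cC(\X)$ for every nonzero piece $\sigma$. By scaling and addition, a mixture of two members of $\cC(\X)$ is a piece of mass $1$, and so belongs to $\cC(\X)$.
\end{proof}

Under these assumptions $\cC(\X)$ is compact and convex. It is then the convex hull of its set of extreme points, which we denote by $\Ext(\X)$.

\begin{lemma}[Extreme Points]\label{lem-simplex}
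Suppose that $\cC$ glues and that all its members split. Then $\Ext(\X)$ is linearly independent, and $f_\#\Ext(\X)\subseteq\Ext(\Y)$ for every $f:\X\to\Y$.
\end{lemma}

\begin{proof}
Let $K(\X)$ be the convex cone of nonnegative multiples of members of $\cC(\X)$. Suppose that finitely many $\sigma_i\in K(\X)$ and $\tau_j\in K(\Y)$ satisfy $f_\#\sum_i\sigma_i=\sum_j\tau_j\ne0$. We claim that there are $\rho_{ij}\in K(\X)$ with
\begin{equation}\label{eq-refine}
\sum_j\rho_{ij}=\sigma_i,\qquad\sum_if_\#\rho_{ij}=\tau_j.
\end{equation}
Normalize the total mass to $1$. Let $\bigoplus_i\sigma_i$ be the sum of the pushforwards of the $\sigma_i$ by the maps $x\mapsto(i,x)$, and define $\bigoplus_j\tau_j$ likewise. Both belong to $\cC$, by Lemma \ref{lem-convex}. By Extension, some $\cC$-space $(\Omega,\lG)$ carries variables $I,I',\xi$ such that $(I,\xi)$ has law $\bigoplus_i\sigma_i$ and $(I',f(\xi))$ has law $\bigoplus_j\tau_j$. The events $\{I=i\}$ and $\{I'=j\}$ are precise, hence so are their intersections. Thus
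\[
\rho_{ij}(A)=\lG(I=i,\ I'=j,\ \xi\in A)
\]
is a piece, and lies in $K(\X)$ by Lemma \ref{lem-convex}. Equation \eqref{eq-split} gives \eqref{eq-refine}.

A nontrivial linear relation in $\Ext(\X)$ can be written as $\sum_ia_ie_i=\sum_jb_je'_j$, with positive coefficients and $e_i\ne e'_j$ for all $i,j$. Evaluating at $\X$ shows that both sums are nonempty. Apply \eqref{eq-refine} with $f$ the identity. By extremality, $\rho_{ij}$ is a multiple of both $e_i$ and $e'_j$. So every $\rho_{ij}$ vanishes, which is a contradiction.

Finally, let $e\in\Ext(\X)$ and $f_\#e=\tau_1+\tau_2$ with $\tau_j\in K(\Y)$. By \eqref{eq-refine}, $e=\rho_1+\rho_2$ with $\rho_j\in K(\X)$ and $f_\#\rho_j=\tau_j$. Each $\rho_j$ is a multiple of $e$, so each $\tau_j$ is a multiple of $f_\#e$. Hence $f_\#e$ is extreme.
\end{proof}

\begin{proposition}[Gluing and Splitting Determine the Model]\label{prop-list}
If $\cC$ glues and all its members split, then $\cC=\Bel$ or $\cC=\Coin_\epsilon$ for some $\epsilon\in[0,1]$.
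\end{proposition}

\begin{proof}
We use Lemma \ref{lem-simplex} throughout. The set functions on $\{0,1\}$ vanishing at $\emptyset$ form a space of dimension $3$. So $\Ext(\{0,1\})$ consists of $\delta_0$, $\delta_1$ and at most one more element. If there is none, then every event is precise for every member of $\cC$, and $\cC=\Coin_0$. Otherwise the third element is invariant under exchanging $0$ and $1$. It gives both points the same lower probability $a\le1/2$, and $a\neq1/2$ because it is extreme. Hence it equals $\kappa^\epsilon_{\{0,1\}}$, with $\epsilon=1-2a>0$. It follows that $\kappa^\epsilon_S\in\Ext(\X)$ for all $S\subseteq\X$ with $1\le|S|\le2$.

Let $e\in\Ext(\X)$, and let $S$ be the set of its non-null points, so that $e(A)=1$ if and only if $S\subseteq A$. The law of $\ind_A$ is extreme, so $(e(A),e(A^c))$ is one of $(1,0)$, $(0,1)$ and $(a,a)$. Therefore
\[
e(A)=\begin{cases}1,&\text{if }S\subseteq A,\\0,&\text{if }S\cap A=\emptyset,\\a,&\text{otherwise.}\end{cases}
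\]
If $|S|\le2$ for all extreme points on all spaces, then $e=\kappa^\epsilon_S$ in every case, and $\cC=\Coin_\epsilon$.

Suppose instead that some extreme point $e$ has $|S|=n\ge3$. For distinct $x,y\in S$, superadditivity gives $2a=e(\{x\})+e(\{y\})\le e(\{x,y\})=a$. So $a=0$, and every extreme point on every space is vacuous on some set. By pushing forward we may assume that $\X=S$.

Take $f,g:S\to\{0,1\}$ whose fibers over $0,1$ have sizes $n-1,1$ and $1,n-1$, respectively. Both maps send $u_S$ to $u_{\{0,1\}}$. Glue $u_S$ to itself along them, write the result as a mixture of extreme points, and let $u_V$ be one with positive weight. Then $V\subseteq\{(x,y):f(x)=g(y)\}$. Both projections of $V$ equal $S$, because $u_S$ is extreme. This forces $V$ to contain all $2n-2$ pairs with $f(x)=g(y)$. Since $2n-2>n$, iteration produces extreme points $u_V$ with $|V|$ arbitrarily large. Every vacuous lower probability is a pushforward of one of them, and so $\cC=\Bel$.
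\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Clearly (b) implies (a). Under (a), all members of $\cC$ are $2$-monotone by Lemma \ref{lem-2mon}, so they split. The model glues by Lemma \ref{lem-noglue}. Proposition \ref{prop-list} gives (c).

Assume (c). We first check that $\cC$ glues. For $\Coin_0$ this is the classical gluing lemma. For $\Bel$, represent $\lP$ and $\lQ$ by random sets $S$ and $T$. If $f_\#\lP=g_\#\lQ$, then $f(S)$ and $g(T)$ have the same distribution, by uniqueness of M\"obius masses. So $S$ and $T$ can be coupled with $f(S)=g(T)$. The random set $V=\{(x,y)\in S\times T:f(x)=g(y)\}$ projects onto $S$ and $T$, and $\mathbb{E}\,u_V$ is the required gluing.

For $\Coin_\epsilon$ with $\epsilon>0$, the $\kappa^\epsilon_S$ are linearly independent. So the same argument applies to $\lP=\mathbb{E}\,\kappa^\epsilon_S$ and $\lQ=\mathbb{E}\,\kappa^\epsilon_T$, provided that we can take $|V|\le2$. If $|f(S)|=2$, the set $V$ above has two points. If $|f(S)|=1$, write $S=\{x,x'\}$ and $T=\{y,y'\}$, with repetitions allowed, and use $V=\{(x,y),(x',y')\}$ instead.

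All members of $\cC$ are $2$-monotone, so $J$ is the Choquet integral. Plans exist, by gluing over a one-point space, and optimal ones exist by compactness. The cost $W_p^\cC$ is symmetric. It vanishes exactly when $\{x\ne y\}$ is null for some plan, that is, when the marginals coincide. Finally, take optimal plans for $(\lP,\lR)$ and $(\lR,\lQ)$. By Extension they are the laws of pairs $(\xi_1,\xi_2)$ and $(\xi_2,\xi_3)$ on one $\cC$-space $(\Omega,\lG)$. By Lemma \ref{lem-standard}(i),
\[
\|\varphi\|\coloneqq\Big(\int|\varphi|^p\dd\uG\Big)^{1/p}=\max_{G\in\cM(\lG)}\|\varphi\|_{L^p(G)}
\]
is a monotone seminorm. Hence
\[
W_p^\cC(\lP,\lQ)\le\|d(\xi_1,\xi_3)\|\le\|d(\xi_1,\xi_2)\|+\|d(\xi_2,\xi_3)\|=W_p^\cC(\lP,\lR)+W_p^\cC(\lR,\lQ).\qedhere
\]
\end{proof}

\begin{corollary}[$\epsilon$-Contaminations Force Belief Functions]\label{cor-contam}
Suppose that a model $\cC$ contains $(1-\epsilon)P+\epsilon u_\X$ for a single choice of $\epsilon>0$, of $\X$ with $|\X|\ge3$, and of $P$. Then $W_p^\cC$ satisfies the triangle inequality on all finite subsets of $\mathbb{R}$ if and only if $\cC=\Bel$.
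\end{corollary}

\begin{proof}
No mixture of contaminated coins has a focal set with three or more points.
\end{proof}

\begin{remark}[On Infinite Spaces]
Each of the inequalities that define complete monotonicity involves finitely many events. So a lower probability on an arbitrary measurable space is completely monotone as soon as its finite pushforwards lie in a model satisfying (a).
\end{remark}

\subsection{Weaker Axioms And Larger Sets Of Plans}\label{sec-weak}

Lemma \ref{lem-2mon} uses the triangle inequality with its exact constant. For models closed under mixtures, gluing is enough. The reason is the next lemma, which we prove in Appendix \ref{app-proof}.

\begin{lemma}[Gluing and Mixing Force Splitting]\label{lem-split}
If a model glues and is closed under mixtures, then all its members split.
\end{lemma}

\begin{theorem}[The Gluing Lemma Characterizes the Same Models]\label{thm-glue}
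A model closed under mixtures glues if and only if it is $\Bel$ or $\Coin_\epsilon$ for some $\epsilon\in[0,1]$. For every other such model there is $r>0$ for which \eqref{eq-bad} can be achieved for all $\eta>0$.
\end{theorem}

\begin{proof}
The listed models glue, as we saw in the proof of Theorem \ref{thm-main}. The converse follows from Lemma \ref{lem-split} and Proposition \ref{prop-list}. The last assertion is then Lemma \ref{lem-noglue}.
\end{proof}

The last assertion applies to the coherent lower probabilities, and to the $k$-monotone ones for each finite $k\ge2$. It also applies to the belief functions whose focal sets have at most $k$ points, for each $k\ge3$. For none of these does $W_p^\cC$, or any positive power of it, satisfy the triangle inequality up to a multiplicative constant.

One might still hope to keep the marginals in $\Bel$ while optimizing over a richer set of plans, for example over all joint lower probabilities. This fails as well.

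\begin{theorem}[The Set of Plans Cannot Be Enlarged]\label{thm-plans}
Let $\cC\supseteq\Bel$ be a model closed under mixtures. If $W_p^\cC$ satisfies the triangle inequality on $\Bel(\X)$ for every finite $\X\subset\mathbb{R}$, then $\cC=\Bel$.
\end{theorem}

\begin{proof}
We first show that every $\lG\in\cC(\Omega)$ is $2$-monotone. Given $A,B\subseteq\Omega$, add three points $\omega_0,\omega_1,\omega_2$ to $\Omega$, and put
\[
\lG'=\tfrac12\lG+\tfrac12u_{\{\omega_0,\omega_1,\omega_2\}},\qquad A'=A\cup\{\omega_1,\omega_2\},\qquad B'=B\cup\{\omega_2\}.
\]
The M\"obius masses of singletons and pairs are always nonnegative. On three points, the mass of the whole space is at least $-1$, because the lower probabilities of the three pairs sum to at most $2$. Consequently the laws of $\ind_{A'}$ and $\ind_{A'}+\ind_{B'}$ under $\lG'$ are belief functions, and Lemma \ref{lem-2mon} applies to $\lG',A',B'$. Each of the four upper probabilities in its conclusion is the average of $1$ and the corresponding value for $\lG,A,B$. So $\lG$ is $2$-monotone.

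Now let $m=m^+-m^-$ be the M\"obius masses of $\lG$, and let $L=\sum_S|m(S)|$. Since $\sum_Sm(S)=1$, it suffices to prove $L\le1$. Identify $\Omega$ with a set of even integers. On $\Omega\cup(\Omega+1)$ consider the belief functions
\[
\lP=\frac1L\sum_S\big(m^+(S)u_S+m^-(S)u_{S+1}\big),\qquad\lQ=\frac1L\sum_S\big(m^-(S)u_S+m^+(S)u_{S+1}\big).
\]
They have no focal set in common. Put $\beta=\sum_Sm^-(S)(u_S+u_{S+1})$, which has mass $L-1$. The mixture
\[
\frac1L\big[(\mathrm{id},\mathrm{id}+1)_\#\lG+(\mathrm{id},\mathrm{id})_\#\beta\big]
\]
belongs to $\Gamma^\cC(\lP,\lQ)$ and has cost $1/L$. Thus $W_p^\cC(\lP,\lQ)\le L^{-1/p}$.

Write $\lP=\sum_ia_iu_{S_i}$ and $\lQ=\sum_jb_ju_{T_j}$ with positive weights, and fix $\eta\in(0,1/4)$. Translate these focal sets by distinct amounts in $[0,\eta]$, to obtain pairwise disjoint sets $S_i'$ and $T_j'$. We work on a finite subset of $\mathbb{R}$ containing all the sets involved. The belief functions $\lP'=\sum_ia_iu_{S_i'}$ and $\lQ'=\sum_jb_ju_{T_j'}$ are joined to $\lP$ and $\lQ$ by plans in $\Bel$ that move points by at most $\eta$. By assumption,
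\begin{equation}\label{eq-upper}
W_p^\cC(\lP',\lQ')\le L^{-1/p}+2\eta.
\end{equation}

Let $\la\in\Gamma^\cC(\lP',\lQ')$. It is $2$-monotone, so it splits. The events $\{x\in S_i'\}$ and $\{y\in T_j'\}$ are precise, and each family partitions the space up to a null event. By \eqref{eq-split}, $\la$ is a mixture, with positive weights, of lower probabilities $\la_{ij}$ concentrated on some of the rectangles $S_i'\times T_j'$. For fixed $i$, the first marginals of the $\la_{ij}$ average to $u_{S_i'}$. The latter takes only the values $0$ and $1$, so they all equal $u_{S_i'}$. Likewise the second marginal of $\la_{ij}$ is $u_{T_j'}$.

As $S_i\ne T_j$ are sets of integers, one of $S_i',T_j'$ has a point at distance at least $1-2\eta$ from the other set. That point has upper probability $1$ under the corresponding marginal of $\la_{ij}$. Hence $\ua_{ij}(d\ge1-2\eta)=1$ for every term of the mixture, and so $\ua(d\ge1-2\eta)=1$. This gives $W_p^\cC(\lP',\lQ')\ge1-2\eta$. Comparing with \eqref{eq-upper} and letting $\eta\to0$, we get $L\le1$.
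\end{proof}

\subsection{Comparison With The Hausdorff Distance Between Cores}\label{sec-haus}

Let $(\X,d)$ now be a compact metric space, and let $d_H$ be the Hausdorff metric on its nonempty compact subsets. A belief function is given, on open and on closed sets, by $\lP(A)=\Pr(S\subseteq A)$ for a random nonempty compact set $S$. Its core consists of the Borel probabilities that dominate it on closed sets, and is convex and weakly compact. We use two standard facts \citep{molchanov}: $\lP$ determines the distribution of $S$, and, for continuous $f\ge0$,
\begin{equation}\label{eq-max}
\int f\dd\uP=\mathbb{E}\max_Sf=\max_{P\in\cM(\lP)}\int f\dd P.
\end{equation}
Definition \ref{def-W} therefore makes sense for $\Bel$ in this setting. The next proposition identifies the result with a familiar object, the composition of the Hausdorff and Kantorovich constructions \citep[cf.][]{baldan,bronevich}.

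\begin{proposition}[The Metric on Belief Functions]\label{prop-hyper}
For belief functions $\lP$ and $\lQ$ on $\X$,
\[
W_p^{\Bel}(\lP,\lQ)^p=\min\mathbb{E}\,d_H(S,T)^p,
\]
where the minimum is over all couplings of the random sets $S$ and $T$ of $\lP$ and $\lQ$.
\end{proposition}

\begin{proof}
A plan is given by a random compact set $V\subseteq\X\times\X$ whose projections are distributed as $S$ and $T$. Its cost is $\mathbb{E}\max_Vd^p$, and $\max_Vd$ is at least the Hausdorff distance between the projections. Conversely, given a coupling, take $V=\{(x,y)\in S\times T:d(x,y)\le d_H(S,T)\}$. This set projects onto $S$ and $T$. It is an upper semicontinuous, hence measurable, function of $(S,T)$.
\end{proof}

This metric recovers the value of the restricted problem of \citet{caprio}, and it also compares credal sets with different contamination rates.

\begin{corollary}[$\epsilon$-Contaminated Credal Sets]\label{cor-eps}
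Let $\lP=(1-\epsilon)P+\epsilon u_\X$ and $\lQ=(1-\epsilon')Q+\epsilon'u_\X$ with $\epsilon\le\epsilon'$, and put $D(x)=\max_yd(x,y)$. Then
\[
W_p^{\Bel}(\lP,\lQ)^p=\min_\pi\Big\{\int d^p\dd\pi+\int D^p\dd\big((1-\epsilon)P-\pi_1\big)\Big\},
\]
where $\pi$ ranges over the measures on $\X\times\X$ with marginals $\pi_1\le(1-\epsilon)P$ and $\pi_2=(1-\epsilon')Q$. For $\epsilon=\epsilon'$, the value is $(1-\epsilon)W_p(P,Q)^p$.
\end{corollary}

\begin{proof}
The random sets take as values the singletons and $\X$, and $d_H(\{x\},\X)=D(x)$. If a coupling sends mass $s$ from $\X$ to singletons, then it sends mass $s+\epsilon'-\epsilon\ge s$ from singletons to $\X$. Replacing moves $\{x\}\to\X$ and $\X\to\{y\}$ by $\{x\}\to\{y\}$ and $\X\to\X$ does not increase the cost, since $d(x,y)\le D(x)$. So we may take $s=0$, which gives the formula.
\end{proof}

Let $H(\lP,\lQ)$ be the Hausdorff distance between $\cM(\lP)$ and $\cM(\lQ)$ with respect to $W_1$. Kantorovich--Rubinstein duality and the minimax theorem express $H$ as the largest difference between the upper expectations of a $1$-Lipschitz function \citep{li,wild}. For belief functions, by \eqref{eq-max}, this reads
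\begin{equation}\label{eq-H}
H(\lP,\lQ)=\sup_{\operatorname{Lip}(f)\le1}\big|\mathbb{E}\max_Sf-\mathbb{E}\max_Tf\big|.
\end{equation}

\begin{theorem}[Wasserstein Versus Hausdorff]\label{thm-haus}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item A model $\cC$ satisfies $W_1^\cC=H$ on all finite subsets of $\mathbb{R}$ if and only if all its members are precise.
\item Suppose that $\X$ is covered by $N$ closed balls of radius $r>0$. Then, on belief functions,
\[
H\le W_1^{\Bel}\le4r+\frac{3^N\operatorname{diam}(\X)}{2r}\,H.
\]
In particular, the two metrics define the same topology.
\item For each $n\ge1$ there are $c_n,C_n>0$ such that, for all sufficiently small $h>0$,
\[
\frac{c_n}{(\log(1/h))^{1/n}}\le\sup\big\{W_1^{\Bel}(\lP,\lQ):H(\lP,\lQ)\le h\big\}\le\frac{C_n}{(\log(1/h))^{1/n}},
\]
where the supremum is over belief functions on the Euclidean cube $[0,1]^n$.
\end{enumerate}
\end{theorem}

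\begin{proof}
(i) For precise probabilities the identity is immediate. Conversely, $H$ satisfies the triangle inequality, so $W_1^\cC=H$ places $\cC$ in the list of Theorem \ref{thm-main}. If $\cC\ne\Coin_0$, then $\Coin_\epsilon\subseteq\cC\subseteq\Bel$ for some $\epsilon>0$. On $\{0,1,2,3\}$ take
\[
\lP=\tfrac12\big(\kappa^\epsilon_{\{0,2\}}+\kappa^\epsilon_{\{1,3\}}\big),\qquad\lQ=\tfrac12\big(\kappa^\epsilon_{\{0,3\}}+\kappa^\epsilon_{\{1,2\}}\big).
\]
The sets $\{0,2\}$ and $\{1,3\}$ carry total M\"obius mass $\epsilon$ under $\lP$, and none under $\lQ$. By Proposition \ref{prop-hyper}, $W_1^\cC(\lP,\lQ)\ge W_1^{\Bel}(\lP,\lQ)\ge\epsilon$. On the other hand, writing $f_i=f(i)$, the difference in \eqref{eq-H} equals
\[
\frac\epsilon2\Big(\big[\max(f_0,f_2)-\max(f_1,f_2)\big]-\big[\max(f_0,f_3)-\max(f_1,f_3)\big]\Big).
\]
Both brackets lie between $0$ and $f_0-f_1$. Hence $H(\lP,\lQ)\le\epsilon/2$, a contradiction.

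(ii) If $f$ is $1$-Lipschitz, then $S\mapsto\max_Sf$ is $1$-Lipschitz for $d_H$. This gives the first inequality. For the second, let $Z$ be the set of centers of the balls. Let $\theta$ be uniform on $[r,2r]$ and independent of $S$, and put $S'=\{z\in Z:d(z,S)\le\theta\}$. Then $S'$ is nonempty and $d_H(S,S')\le2r$. For nonempty $B\subseteq Z$,
\[
\Pr(S'\cap B\ne\emptyset)=\mathbb{E}\max_Sf_B,\qquad\text{where }f_B(x)=\Pr(\theta\ge d(x,B)).
\]
Define $T'$ in the same way. Since $f_B$ is $(1/r)$-Lipschitz, \eqref{eq-H} gives $|\Pr(S'\subseteq A)-\Pr(T'\subseteq A)|\le H/r$ for all $A\subseteq Z$. By M\"obius inversion,
\[
\sum_{A\subseteq Z}|\Pr(S'=A)-\Pr(T'=A)|\le\sum_{A\subseteq Z}2^{|A|}\frac Hr\le\frac{3^NH}{r}.
\]
So $S'$ and $T'$ can be coupled to differ with probability at most $3^NH/(2r)$. Proposition \ref{prop-hyper} and the triangle inequality finish the proof.

(iii) For $r\le1$, the cube is covered by $N\le(C/r)^n$ balls of radius $r$, where $C$ depends only on $n$. Take $r=C\,(2\log3/\log(1/h))^{1/n}$. Then $3^N\le h^{-1/2}$, and (ii) gives $W_1^{\Bel}\le4r+\sqrt{nh}/(2r)$ whenever $H\le h$. This is the upper bound.

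For the lower bound, let $N=\lceil\log_2(2\sqrt n/h)\rceil$. Choose grid points $z_0,\dots,z_N$ at mutual distances at least $cN^{-1/n}$, where $c>0$ depends only on $n$. Let $S$ consist of $z_0$ and a uniformly random subset of $\{z_1,\dots,z_N\}$ of even size. Define $T$ in the same way with odd size. In every coupling $S\ne T$, so $W_1^{\Bel}(\lP,\lQ)\ge cN^{-1/n}$.

A nonempty set has equally many even and odd subsets. So $\lP(A)=\lQ(A)$ unless $z_0$ is the only one of our points in $A$, in which case the difference is $2^{1-N}$. A $1$-Lipschitz function on the cube has oscillation at most $\sqrt n$. By \eqref{eq-max} and \eqref{eq-H}, we conclude that $H(\lP,\lQ)\le2^{1-N}\sqrt n\le h$.
\end{proof}

\begin{remark}[On Kantorovich--Rubinstein Duality]
Part (i) remains true if $H$ is replaced by the largest difference between the Choquet integrals of a $1$-Lipschitz function, which is the metric of \citet{chau}. Indeed, that quantity satisfies the triangle inequality and equals $H$ on $\Bel$. By Proposition \ref{prop-hyper} and classical duality, $W_1^{\Bel}$ is obtained by testing against \emph{all} $1$-Lipschitz functions of the random set. Part (iii) measures what is lost by testing only against those of the form $S\mapsto\max_Sf$.
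\end{remark}

\section{Conclusion}\label{concl}

We have found every model of lower probabilities on which Kantorovich's problem defines a metric. Apart from mixtures of contaminated coins, the only one is the model of belief functions. Its metric extends the known transport cost between $\epsilon$-contaminated credal sets. It induces the same topology as the Hausdorff--Wasserstein distance between cores, but the latter can be exponentially smaller. To obtain a metric from transport for credal sets that are not completely monotone, one must leave our setting, for example by using arbitrary credal sets as plans or by giving up (M1).

We leave two classification problems open: that of the metric classes without (M1), and that of the models that glue without being closed under mixtures. Appendix \ref{app-hyp} shows that each has solutions outside our list.

\appendix

\section{On The Choice Of The Cost}\label{app-cost}

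Neither coherence nor the use of upper integrals needs to be assumed if plans are priced by a Choquet integral. Call \emph{capacity} any monotone set function $v$ with $v(\emptyset)=0$ and $v(\X)=1$. Let $\mathcal{V}$ be a class of capacities satisfying (M1)--(M3). Define $W_p^{\mathcal{V}}$ as in Definition \ref{def-W}, with the cost of a plan $v$ equal to $\int d^p\dd v=\int_0^\infty v(d^p>s)\dd s$.

\begin{proposition}[Arbitrary Capacities]\label{prop-cap}
The cost $W_p^{\mathcal{V}}$ is a metric on $\mathcal{V}(\X)$ for every finite $\X\subset\mathbb{R}$ if and only if $\mathcal{V}$ is the class of upper probabilities of $\Bel$, or of $\Coin_\epsilon$ for some $\epsilon\in[0,1]$.
\end{proposition}

\begin{proof}
Sufficiency is part of Theorem \ref{thm-main}. Suppose that $W_p^{\mathcal{V}}$ is a metric, and let $v\in\mathcal{V}(\Omega)$ and $v(N)=0$. For any $A$, the plan $(\ind_A,\ind_{A\cup N})_\#v$ has cost $v(N\setminus A)=0$. So its marginals coincide, and $v(A\cup N)=v(A)$. Hence maps that agree outside $N$ have the same law. It follows that a plan with first marginal $\delta_0$ is the pushforward of its second marginal by $y\mapsto(0,y)$.

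The computation in Lemma \ref{lem-2mon} now applies with $v$ in place of $\uG$. It gives $v(A\cup B)+v(A\cap B)\le v(A)+v(B)$ for every member $v$ of $\mathcal{V}$. The conjugates $A\mapsto1-v(A^c)$ are thus $2$-monotone capacities, and so they are lower probabilities \citep{shapley}. They form a model, to which Theorem \ref{thm-main} applies.
\end{proof}

In particular, suppose that the \emph{lower} Choquet integral defines a metric on a model. Then each member of the model is both a lower and an upper probability, and so is precise. This is consistent with \citet{caprio}, whose restricted problem concerns the set functions $(1-\epsilon)P$ for one fixed $\epsilon$. For $\epsilon>0$ these do not form a model.

\section{On The Role Of The Assumptions}\label{app-hyp}

Theorem \ref{thm-main} is false without (M1). Consider the distorted probabilities $A\mapsto P(A)^{3/2}$. They are $2$-monotone and satisfy (M2) and (M3). They glue, because $P$ can be recovered from its distortion and glued classically. So the proof of (b) shows that they carry a Wasserstein metric. Yet, for $P$ uniform on three points, the M\"obius mass of the whole space is $1-(2\sqrt2-1)/\sqrt3<0$.

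Theorem \ref{thm-glue} is false without closure under mixtures. The envelopes $\lP=\min(P_0,P_1)$ of two probabilities form a model. From $\lP$ we recover $P_0+P_1=\lP+\uP$. With $\Delta=P_0-P_1$, we also recover $\Delta(A)^2=(\uP(A)-\lP(A))^2$ for all $A$. This determines all the products $\Delta(\{x\})\Delta(\{y\})$, and so determines $\Delta$ up to sign. Hence $\lP$ determines the unordered pair $\{P_0,P_1\}$, and two such envelopes can be glued by gluing their constituents separately. This model is not in our list: the envelope of $(\frac12,\frac12,0,0)$ and $(0,0,\frac12,\frac12)$ violates $2$-monotonicity at $\{1,3\}$ and $\{1,4\}$.

\section{Proof of Lemma \ref{lem-split}}\label{app-proof}

If all members of $\cC$ are precise, there is nothing to prove. Otherwise $\cC(\{0,1\})$ has an imprecise member. Averaging it with its mirror image shows that $\cC$ contains the coins $\kappa^\epsilon_S$ for some $\epsilon>0$.

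Let $\lG\in\cC(\Omega)$, let $E$ be precise with $\lG(E)=q$, and let $A\subseteq\Omega$. It suffices to find $G\in\cM(\lG)$ with
\begin{equation}\label{eq-goal}
G(E\cap A)=\lG(E\cap A)\quad\text{and}\quad G(E\cup A)=\lG(E\cup A).
\end{equation}
Indeed, every element of the core gives $E$ probability $q$, so the second equality says that $G(A\setminus E)=\lG(A\setminus E)$. Then $\lG(A)\le G(A)=\lG(A\cap E)+\lG(A\setminus E)$, and superadditivity gives equality.

\emph{An identity on three points.} Define $f:\Omega\to\{1,2,3\}$ by $\{f=1\}=E\cap A$ and $\{f\le2\}=E\cup A$. Define $f'$ in the same way, with $A^c$ in place of $A$. For every $G\in\cM(\lG)$,
\[
\tfrac12f_\#G+\tfrac12f'_\#G=P\coloneqq\big(\tfrac q2,\tfrac12,\tfrac{1-q}2\big).
\]
Therefore $\lG(f'\in B)=2P(B)-\uG(f\in B)$ for all $B$, and
\[
\tfrac12f_\#\lG+\tfrac12f'_\#\lG=P-\tfrac12w,\qquad\text{where }w(B)=\uG(f\in B)-\lG(f\in B).
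\]
The function $w$ is subadditive on disjoint sets, and $w(B)=w(B^c)$. So, for $\{i,j,k\}=\{1,2,3\}$,
\[
\lambda_{\{i,j\}}\coloneqq\tfrac12\big(w(\{i\})+w(\{j\})-w(\{k\})\big)\ge0.
\]
Checking on singletons and their complements gives $w(B)=\sum_S\lambda_S\ind\{|B\cap S|=1\}$, where $S$ runs over the three pairs. Since $\kappa^\epsilon_S(B)=\kappa^0_S(B)-\frac\epsilon2\ind\{|B\cap S|=1\}$, we arrive at
\begin{equation}\label{eq-identity}
\tfrac12f_\#\lG+\tfrac12f'_\#\lG+\sum_S\frac{\lambda_S}\epsilon\kappa^0_S=P+\sum_S\frac{\lambda_S}\epsilon\kappa^\epsilon_S.
\end{equation}

\emph{Gluing the two sides.} Divide \eqref{eq-identity} by its total mass. Each side is then the law of a variable on a disjoint union of blocks, one for each term, equipped with the corresponding mixture. On the left, the blocks are two copies of $(\Omega,\lG)$ and three fair coins, and the variable $\xi$ equals $f$, $f'$, and the outcome of the coin, respectively. On the right, the blocks are $(\{1,2,3\},P)$ and three contaminated coins, and the variable $\zeta$ is the outcome. Both unions are $\cC$-spaces, because $\cC$ is closed under mixtures, and all blocks are precise events. Glue the two spaces so that $\xi=\zeta$.

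Let $F$ be the event, on the right-hand space, that consists of the smaller point of each contaminated coin. By coherence, some $\pi$ in the core of the glued lower probability attains the lower probability of $F$. That value is the sum of the lower probabilities of the three points, so $\pi$ attains each of them.

For $t=1,2$, the event $\{\zeta\le t\}$ meets each contaminated coin in nothing, in the whole block, or in its smaller point. Moreover, all events within the block of $P$ are precise. Hence $\pi$ attains the lower probability of $\{\zeta\le t\}$, and therefore that of $\{\xi\le t\}$, for both $t=1$ and $t=2$.

On the left-hand space, the lower probability of $\{\xi\le t\}$ is the sum of the lower probabilities of its intersections with the blocks. So $\pi$ attains each term of this sum. Let $G$ be the conditional distribution of $\pi$ on the first copy of $\Omega$. This block is precise and has positive probability, so $G\in\cM(\lG)$. We have shown that $G(f\le t)=\lG(f\le t)$ for $t=1,2$, which is \eqref{eq-goal}. \hfill\qedsymbol

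\end{document}
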